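# An Instance-Optimal Primal-Dual Algorithm for Online Matching in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Online matching under budgets is usually solved by learning dual prices. For changing environments, Zhou et al. (2021) stated an $O(K\sqrt{T(1+P_T)})$ bound on the dynamic regret, where $K$ is the number of resources, $T$ the number of users and $P_T$ the path length of a comparator price sequence. We show that this bound fails on some instances, and we determine how much of it can be achieved. Define the *effective horizon* $\tau$ of an instance as the least number for which some assignment, chosen in hindsight, has dynamic regret at most $K\sqrt{\tau(1+p)}$ against all price sequences. Here $p\le P_T/\sqrt K$ is the path length per resource. We give a deterministic online algorithm that knows neither $\tau$ nor $p$ and has dynamic regret $O(K\log T\sqrt{(1+\tau)(1+p)})$ on every instance. The factor $\log T$ is necessary, even for randomized algorithms. For i.i.d. users the same algorithm loses no logarithm, and it improves the earlier bound by a factor $\sqrt K$ when each item uses one resource.

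## Introduction

Online matching models tasks such as advertising and inventory allocation. There are $M$ items and $K$ resources with limited budgets. Each of $T$ arriving users reveals the reward and the resource consumption of every item, and must be given one item at once. The learner is compared with the offline linear program (LP) that sees all users.

For stationary arrivals it suffices to learn one vector of dual prices. To handle dynamic environments, Zhou et al. (2021) measured regret with respect to a moving sequence of prices. Their algorithm, PDOA, learns prices with a method for dynamic regret in online convex optimization (OCO). Their Theorem 1 states a bound of order

$$K\sqrt{T\big(1+P_T/\sqrt K\big)}, \tag{1}$$

which they summarize as $O(K\sqrt{T(1+P_T)})$.

This statement cannot be sharpened uniformly over instances, because it is false on some of them. We therefore ask for the best bound of this shape on each instance. Can an online learner match the leading coefficient that is achievable with full knowledge of the future? Our contributions are as follows.

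- We give an instance on which PDOA has regret $\Omega(T/\log^2T)$ with $P_T\le1$. We also show that a better OCO subroutine does not help: the reduction to OCO can lose $\Omega(T)$ even where (1) is achievable.
- We propose the Nested Primal-Dual Algorithm (NPDA). On every instance it matches the best coefficient in hindsight up to a factor $O(\log T)$ that does not depend on $K$ or $M$ (Theorem 1). For the Euclidean path length in (1), the factor is $O(K^{1/4}\log T)$.
- For independent users, NPDA satisfies a variance bound with no logarithm. For i.i.d. users and items that use at most $d$ resources, it is $O(\sqrt{dKT(1+P_T/\sqrt K)})$ (Theorem 2).
- We prove that both factors, $\log T$ and $K^{1/4}\log T$, are optimal (Theorem 3).

## Related Works

**Online Matching.** Dual descent has $O(\sqrt T)$ regret for i.i.d. users (Li, Sun, and Ye 2020; Balseiro, Lu, and Mirrokni 2023). For inputs of period $\ell$, the latter paper obtains $O(\sqrt{\ell T})$ if $\ell$ is known and $O(\ell\sqrt T)$ otherwise. For adversarial users, linear regret is unavoidable (Balseiro and Gur 2019).

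Recent work therefore restricts the benchmark. Gaitonde et al. (2023) compete with perfect pacing, and Stradi et al. (2025) with policies that follow a given spending plan. The closest results are by Braverman et al. (2025; 2026). The first pays $O(\sqrt D)$, besides a learning term, against strategies within a known earth mover's distance $D$ of even spending. The second obtains $O(D\sqrt{\log F})$, with fractional decisions, against $F$ given experts whose cumulative spending stays within $D$ of a plan. That bound can be smaller than ours if a small class of good experts is available. We compete with all $M^T$ assignments, need no radius, make integral decisions, and allow moving price comparators.

**Online Convex Optimization.** Zinkevich (2003) introduced path-length bounds for online gradient descent (OGD). Zhang, Lu, and Zhou (2018) obtained the optimal rate $\sqrt{T(1+P_T)}$ by aggregating OGD experts, and PDOA builds on their method. We keep the two-layer design but change both layers.

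Several of our tools are classical. The decision rule is an augmented Lagrangian step (Rockafellar 1973), analyzed in the drift-plus-penalty style (Neely 2010). Weighted sums of projected iterates with different ranges are the Prandtl–Ishlinskii operators of hysteresis theory (Brokate and Sprekels 1996). Lemma 6 follows the idea of the truncated-variation proof of Young's inequality (Łochowski 2014). Random-walk prices appear in the lower bound of Braverman et al. (2025).

## Preliminaries

Let $B\in\mathbb R^K$ be the budgets and $b=B/T$. Giving item $i$ to user $t$ earns $r_t(i)$ and consumes $c_t(i)\in\mathbb R^K$. Write $z_t(i)=c_t(i)-b$ for the overspend. An *assignment* $x=(x_1,\dots,x_T)$ is a sequence of items. Its reward $R(x)$ counts the rounds before some budget is first exceeded. Define

$$L_t(i,\lambda)=r_t(i)-\lambda^\top z_t(i),\qquad D_t(\lambda)=\max_iL_t(i,\lambda).$$

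By duality, the offline LP has value $R^*=\min_{\lambda\ge0}\sum_tD_t(\lambda)$. The *dynamic regret* of $x$ against a price sequence $\lambda=(\lambda_1,\dots,\lambda_T)$ is

$$\mathrm{Reg}(x;\lambda)=R^*-\sum_{t=1}^TL_t(x_t,\lambda_t).$$

This is the quantity that Zhou et al. (2021) decompose in their Eq. (10). We use two path lengths,

$$P_T=\sum_{t=2}^T\|\lambda_t-\lambda_{t-1}\|_2,\qquad p(\lambda)=\frac1K\sum_{t=2}^T\|\lambda_t-\lambda_{t-1}\|_1,$$

which satisfy $P_T/K\le p(\lambda)\le P_T/\sqrt K$.

A *window* $I$ consists of a resource $k$ and an interval of $|I|$ rounds. For vectors $v_1,\dots,v_T$, let $v(I)$ be the sum of $v_{tk}$ over that interval. Windows are disjoint if they share no pair $(t,k)$.

## The Proposed Algorithm

### Assumptions

Let $T\ge2$. Rewards lie in $[0,\bar r]$, consumptions lie in $[0,\bar c]$, and a null item earns and consumes nothing. Like Zhou et al. (2021), we assume a known bound on prices, and we choose units that make it 1. Thus comparators take values in $\Lambda=[0,1]^K$, and $R^*=\sum_tD_t(\mu)$ for some $\mu\in\Lambda$. The last condition is automatic if $\bar r\le\min_kb_k$, since a dual optimum satisfies $Tb^\top\mu\le R^*\le T\bar r$.

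When $\bar r\le\min_kb_k$, dynamic regret also controls regret under hard budgets. Suppose the first violation occurs in round $s$, on resource $k$. The overspend of $k$ on $[1,s]$ then exceeds $\bar r(T-s)$, and at most $\bar r(T-s+1)$ reward is forfeited. Let $\lambda$ be the indicator of this window, or $\lambda=0$ if there is no violation. Then

$$R^*-R(x)\le\mathrm{Reg}(x;\lambda)+\bar r,\qquad p(\lambda)\le 1/K. \tag{2}$$

### Motivations

**Definition 1.** The *effective horizon* $\tau$ of an instance is the least number such that some assignment $x$ satisfies

$$\mathrm{Reg}(x;\lambda)\le K\sqrt{\tau\,(1+p(\lambda))}\qquad\text{for all }\lambda\in\Lambda^T.$$

The number $\tau_2$ is defined in the same way with $P_T/\sqrt K$ in place of $p(\lambda)$.

No algorithm, online or offline, satisfies such a bound with a smaller coefficient. In particular, (1) can hold for all comparators only if $\tau_2=O(T)$.

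For an example, suppose that an assignment of reward $R^*$ overspends by at most $\gamma\sqrt{|I|}$ on each window $I$. By Cauchy–Schwarz, it overspends by at most $\gamma\sqrt{nKT}$ on $n$ disjoint windows. Lemma 1 in the appendix then gives

$$\tau\le\gamma^2T. \tag{3}$$

The next proposition explains why a new algorithm is needed.

**Proposition 1.** *Let $K=1$ and $b=1/2$.*

*(a) For all large even $T$, there is an instance on which PDOA has $R^*-R(\hat x)=\Omega(T/\log^2T)$, while a comparator given by Eq. (9) of Zhou et al. (2021) has $P_T\le1$.*

*(b) Let $A\ge1$, let $\ell=\lceil256A^2\rceil$, and let $2\ell$ divide $T$. There is an instance with $\tau\le\ell T/4$ and the following property. Suppose that each $\hat x_t$ maximizes $L_t(\cdot,\hat\lambda_t)$ for some $\hat\lambda_t\ge0$, and that*

$$\sum_t\big(L_t(\hat x_t,\hat\lambda_t)-L_t(\hat x_t,\lambda_t)\big)\le A\sqrt{T(1+P_T)}\quad\text{for all }\lambda\in\Lambda^T.$$

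*Then $R^*-R(\hat x)\ge T/16$.*

*Proof.* (a) With $\bar c=1$, PDOA has step sizes $\eta_i=2^i\sqrt{7/(2T)}$ and initial weights $w_i=\Theta(i^{-2})$. There are $\Theta(\log T)$ step sizes, and the largest is $\Theta(1)$. Hence $\kappa=\frac12\sum_iw_i\eta_i=\Theta(1/\log^2T)$.

Offer the first $T/2$ users two items, with (reward, consumption) equal to $(\frac12,1)$ and $(\frac12-\frac\kappa4,\frac12)$. Offer the remaining users only the null item. Then $R^*=T/4$.

PDOA starts at price 0 and takes the first item, after which its price is $\kappa$. At that price the second item is strictly best. Its gradient is zero, so the state of PDOA does not change again in the first half. The loss is $(T/2-1)\kappa/4$. Their comparator minimizes $-\lambda z_t(\hat x_t)$ in each round, and $0$ is a minimizer for every $t\ge2$.

(b) Alternate $\ell$ busy users, who are offered the item $(\frac12,1)$, with $\ell$ idle users, who are offered only the null item. Accepting all busy users is optimal, and (3) applies with $\gamma=\sqrt\ell/2$.

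Let $\lambda_t=1$ in busy rounds and $\lambda_t=0$ in idle rounds, so that $1+P_T=T/\ell$. The summand equals $(\lambda_t-\hat\lambda_t)z_t(\hat x_t)$. It is at least $0$ for an idle user, at least $\frac14$ for an accepted busy user, and at least $-\frac14$ for a refused one. With $n$ refusals we get $T/8-n/2\le AT/\sqrt\ell\le T/16$. The loss is $n/2\ge T/16$. □

Thus prices that adapt fast enough to have small dynamic regret in OCO suppress fluctuations that the optimal assignment needs. Our prices react to short fluctuations only within a small range.

### Nested Primal-Dual Algorithm

Let $J=\lceil\frac12\log_2T\rceil$ and $h_j=2^{-j}$. NPDA maintains a scale $H$ and experts $j=0,\dots,J$. Below, $\Pi$ denotes Euclidean projection.

**Expert-Algorithm.** All experts run OGD with the same step size $1/H$, on the nested boxes $[0,h_j]^K$. Each expert also records a *load* $E^j$, which measures how much has overflowed its box.

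> **Algorithm 1. NPDA: Expert $j$**
>
> 1. At the start and at each reset, set $q^j=0$ and $E^j=0$.
> 2. On receiving $g\in\mathbb R^K$, set $E^j\leftarrow E^j+\frac{h_j}{K}\|(q^j+g-h_j\mathbf 1)^+\|_1$.
> 3. Then set $q^j\leftarrow\Pi_{[0,h_j]^K}(q^j+g)$.

**Meta-Algorithm.** The learner chooses an item together with an *allowance* $u\in\mathbb R^K$. Overspend beyond the allowance is charged at the maximal price, so the allowance is worth

$$f_t(u)=\max_i\big\{r_t(i)-\|(z_t(i)-u)^+\|_1\big\}.$$

Let $\mathcal W=\{w\in\mathbb R_+^J:\sum_jw^j\le1\}$. Let $R_t^*=\min_{\lambda\in\Lambda}\sum_{s\le t}D_s(\lambda)$, which is computable in round $t$ and satisfies $R_T^*=R^*$.

> **Algorithm 2. NPDA: Meta-Algorithm**
>
> **Require:** $T$, $B$, and any $H_0>0$. Set $H=H_0$. For $t=1,\dots,T$:
>
> 1. Observe user $t$.
> 2. Set $w_t=\Pi_{\mathcal W}(E^1,\dots,E^J)$ and $\hat\lambda_t=q^0+\sum_{j=1}^Jw_t^jq^j$.
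> 3. Choose $(\hat x_t,u_t)$ to maximize, over pairs $(i,u)$,
> $$r_t(i)-\|(z_t(i)-u)^+\|_1-\hat\lambda_t^\top u-2\|u\|_2^2/H .$$
> 4. Send $g_t=u_t/H$ to all experts.
> 5. If $\max_jE^j>3$ or $R_t^*-\sum_{s\le t}f_s(u_s)>3KH$, *reject* this attempt: double $H$, reset all experts, and return to Step 2.
> 6. Assign $\hat x_t$.

For a fixed item $i$, the optimal allowance in Step 3 is

$$u_k=\Pi_{[-H\hat\lambda_{tk}/4,\;H(1-\hat\lambda_{tk})/4]}\big(z_{tk}(i)\big). \tag{4}$$

**Remark 1.** Steps 2–4 take $\tilde O(MK)$ time, and Step 5 solves an LP. If a bound $\bar\tau\ge\tau$ is known, the proof shows that $H_0=70(J+1)\sqrt{\bar\tau}$ causes no rejection. Step 5 can then be omitted.

**Theorem 1.** *On every instance and for every $\lambda\in\Lambda^T$, NPDA satisfies*

$$\mathrm{Reg}(\hat x;\lambda)\le11K\max\big\{H_0,\;140(J+1)\sqrt\tau\big\}\sqrt{1+p(\lambda)}.$$

The input $H_0$ can be arbitrarily small, and the bound does not involve $M$, $\bar r$ or $\bar c$. Since NPDA is deterministic, the users may be chosen adaptively. The comparison of path lengths gives $\tau\le\sqrt K\tau_2$. Hence, with $H_0=1$,

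$$\mathrm{Reg}(\hat x;\lambda)=O\big(K^{1/4}\log T\big)\cdot K\sqrt{(1+\tau_2)\big(1+P_T/\sqrt K\big)}. \tag{5}$$

To compare with earlier work, take $K=1$ in example (3) and apply (2). The regret against the offline LP is $O(\gamma\sqrt T\log T)$ for every $\gamma\geq T^{-1/2}$, without knowledge of $\gamma$. For constant $\gamma$, the optimal assignment can be at earth mover's distance of order $T^{3/2}$ from even spending. The guarantee of Braverman et al. (2025) against it is then of order $T^{3/4}$.

When the fluctuations come from independent noise, the logarithm disappears.

**Theorem 2.** *Let the users be independent, with arbitrary distributions. Let $\pi_t$ be any item chosen from user $t$ and independent randomness, with $\mathbb Ez_t(\pi_t)\le0$. Put*

$$\Gamma=\mathbb ER^*-\sum_t\mathbb Er_t(\pi_t),\qquad\Sigma=\sum_{t,k}\mathrm{Var}\big(c_{tk}(\pi_t)\big).$$

*Then NPDA satisfies*

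$$\mathbb E\sup_{\lambda\in\Lambda^T}\frac{\mathrm{Reg}(\hat x;\lambda)}{\sqrt{1+p(\lambda)}}\le11\big(KH_0+2\Gamma+27\sqrt{K\Sigma}\big).$$

For i.i.d. users one can take $\Gamma=0$. To see this, let $x^*$ solve the LP, and serve a user of type $\omega$ according to the distribution $\frac1T\sum_t\mathbb E[x_t^*\mid\text{user }t\text{ is }\omega]$. If each item uses at most $d$ resources, then $\Sigma\le d\bar c^2T$. For $H_0\le1/K$, the resulting bound is smaller than (1) by a factor of order $\sqrt{K/d}$.

Finally, the losses in Theorem 1 and in (5) cannot be reduced.

**Theorem 3.** *Let $K\ge2$ be even, let $N$ be a power of 4, let $\ell\ge1$ be an integer, and let $T\ge2K\ell N$. There is a random instance with $M=3$, $\bar c=4$, $b_k=2$ and $\bar r=K$ that always satisfies*

$$\sqrt\tau\le14\ell,\qquad\sqrt{\tau_2}\le17\ell K^{-1/4},$$

*and on which every randomized online algorithm satisfies*

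$$\mathbb E\max_{\lambda:\,p(\lambda)=0}\mathrm{Reg}(\hat x;\lambda)\ge\frac{K\ell\log_2N}{32}.$$

*The same lower bound holds for $\mathbb E[R^*-R(\hat x)]$.*

For $K\le T^{1/4}$, take $\ell=\lfloor\sqrt T\rfloor$ and the largest admissible $N$. Then $\log N=\Theta(\log T)$, so the optimal factors are $\Theta(\log T)$ for $p$ and $\Theta(K^{1/4}\log T)$ for $P_T$. Already with two resources, (1) can be achievable in hindsight while every online learner loses $\Omega(\sqrt T\log T)$. All three theorems are proved in the appendix.

## Conclusion

The dynamic regret of online matching is governed by the effective horizon of the instance. NPDA attains the best square-root path-length bound available in hindsight up to a factor $\Theta(\log T)$, which is optimal, and it loses no logarithm under independent noise. Our results are theoretical, and we have not optimized the constants. We leave open whether the logarithm is needed for a single resource.

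## Appendix

We first bound the regret by the final scale $H_T$. We then show that an attempt is rejected only when the scale is too small for the instance.

### Basic Estimates

**Lemma 1.** *Let $y_s,\dots,y_e\in[0,a]^K$. Put $y_{s-1}=0$ and $U(y)=\sum_{t=s}^e\|(y_t-y_{t-1})^+\|_1$. Let $\phi$ be concave and nondecreasing. If $\sum_Iv(I)\le\phi(n)$ for every family of $n\ge0$ disjoint windows in $[s,e]$, then*

$$\sum_{t=s}^ey_t^\top v_t\le a\,\phi\big(U(y)/a\big).$$

*Proof.* For $c\in[0,a)$, split $\{(t,k):y_{tk}>c\}$ into its $n(c)$ maximal windows. Each begins at an upcrossing of $c$, so $\int_0^an(c)\,dc=U(y)$. The sum is at most $\int_0^a\phi(n(c))\,dc$, and Jensen's inequality finishes the proof. □

The restriction of any $\lambda\in\Lambda^T$ to an interval has $U\le K(1+p(\lambda))$.

An *epoch* consists of all attempts made with one value of $H$. It has one attempt in each of some consecutive rounds $s,\dots,e$, and only the last can be rejected. Within an epoch, $q_t^j$ and $E_t^j$ denote the states before the attempt in round $t$. Write $\Delta_t^j=E_{t+1}^j-E_t^j\ge0$. We use three facts.

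First, $w_t^j=(E_t^j-\nu_t)^+$, where $\nu_t\ge0$ is the least number that makes these weights sum to at most 1. Loads never decrease within an epoch, so neither does $\nu_t$. Therefore

$$w_{t+1}^j-w_t^j\le\Delta_t^j. \tag{6}$$

Second, (4) gives $g_{tk}\le(1-q_{tk}^0)/4$. So expert 0 never overflows, and $E^0=0$ always.

Third, $g_{tk}\le q_{t+1,k}^j-q_{tk}^j+(q_{tk}^j+g_{tk}-h_j)^+$. Hence any $n$ disjoint windows in $[s,t]$ satisfy

$$\sum_Ig(I)\le nh_j+KE_{t+1}^j/h_j\qquad(0\le j\le J). \tag{7}$$

**Lemma 2.** *For all $\lambda\in\Lambda^T$, we have $\mathrm{Reg}(\hat x;\lambda)\le11KH_T\sqrt{1+p(\lambda)}$.*

*Proof.* Write $p=p(\lambda)$. The item $\hat x_t$ attains $f_t(u_t)$, so $L_t(\hat x_t,\lambda_t)\ge f_t(u_t)-\lambda_t^\top u_t$. The last attempt passes Step 5, which gives

$$\mathrm{Reg}(\hat x;\lambda)\le3KH_T+\sum_t\lambda_t^\top u_t.$$

Since $1\le1+p\le T$, some $j\in\{0,\dots,J\}$ has $h_j\sqrt{1+p}\in[1,2]$. Apply Lemma 1 and (7) to the accepted rounds of an epoch with scale $H$. They contribute at most

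$$H\big(K(1+p)h_j+3K/h_j\big)\le4KH\sqrt{1+p}.$$

The scales of all epochs sum to at most $2H_T$. □

**Lemma 3.** *In an epoch $s,\dots,e$, let $E=\max_jE_{e+1}^j$. Then*

$$\sum_{t=s}^e\big(\hat\lambda_t^\top g_t+2\|g_t\|_2^2\big)\ge K\Big(\frac{5E}6-\frac12\Big).$$

*Proof.* Let $\Phi_t^j=\frac12\|q_t^j\|_2^2\in[0,Kh_j^2/2]$. Every real $y$ satisfies $\frac12y^2\ge\frac12(\Pi_{[0,h]}y)^2+h(y-h)^+$. Applying this to the coordinates of $q_t^j+g_t$ gives

$$(q_t^j)^\top g_t\ge\Phi_{t+1}^j-\Phi_t^j+K\Delta_t^j-\tfrac12\|g_t\|_2^2.$$

Multiply by $w_t^j$, with weight 1 for $j=0$, and sum over $j$ and $t$. The weights sum to at most 2, so the last terms contribute at least $-\sum_t\|g_t\|_2^2$.

The $\Phi^0$ terms telescope to a nonnegative number. For $j\ge1$, summation by parts with $\Phi_s^j=0$ and (6) gives

$$\sum_tw_t^j(\Phi_{t+1}^j-\Phi_t^j)\ge-Kh_j^2E/2.$$

These bounds sum to at least $-KE/6$.

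For the load terms, let $\Psi(y)=\max_{w\in\mathcal W}\{w^\top y-\frac12\|w\|_2^2\}$. This function has the 1-Lipschitz gradient $\Pi_{\mathcal W}$. It also satisfies $\Psi(0)=0$ and $\Psi(y)\ge\max_jy^j-\frac12$. Thus

$$\sum_tw_t^\top\Delta_t\ge E-\tfrac12-\tfrac12\sum_t\|\Delta_t\|_2^2.$$

Finally, $\Delta_t^j\le h_j\|g_t\|_2/\sqrt K$, so $K\|\Delta_t\|_2^2\le\|g_t\|_2^2/3$. The total coefficient of $\|g_t\|_2^2$ that we have lost is $7/6\le2$. □

For a *reference sequence* $v_1,\dots,v_T\in\mathbb R^K$, define

$$G=R^*-\sum_{t=1}^Tf_t(v_t),\qquad S=\max_t\Big\|\sum_{t'\le t}v_{t'}\Big\|_1,\qquad V=\sum_{t=1}^T\|v_t\|_2^2.$$

**Lemma 4.** *Every reference sequence has $G+S\ge0$. If an epoch $s,\dots,e$ with scale $H$ ends in a rejection, then*

$$KH<G+3S+\frac{2V}H+\sum_{t=s}^e\hat\lambda_t^\top v_t. \tag{8}$$

*Proof.* For $\lambda\in\Lambda$ we have $f_t(u)\le D_t(\lambda)+\lambda^\top u$. Hence $\delta_t(u)=D_t(\mu)+\mu^\top u-f_t(u)$ is nonnegative, and $0\le\sum_{t=1}^T\delta_t(v_t)\le G+S$.

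Let $X$ be the sum of the last two terms of (8), and suppose that $G+3S+X\le KH$. We show that round $e$ passes both tests. Put $F=\sum_{t=s}^e(f_t(u_t)-f_t(v_t))$. Comparing $u_t$ with $v_t$ in Step 3 and using Lemma 3 gives

$$F\ge KH\Big(\frac{5E}6-\frac12\Big)-X. \tag{9}$$

By (7) with $j=0$, each coordinate of $\sum_{t=s}^eu_t$ is at most $H$. Therefore

$$F=\sum_{t=s}^e\big(\delta_t(v_t)-\delta_t(u_t)+\mu^\top(u_t-v_t)\big)\le G+3S+KH.$$

With (9), this gives $5E/6-1/2\le2$, that is, $E\le3$. So the first test is passed.

For the second test, note that

$$R_e^*\le\sum_{t\le e}D_t(\mu)\le\sum_{t\le e}f_t(v_t)+G+2S,\qquad R_{s-1}^*\ge\sum_{t<s}f_t(v_t)-S.$$

By (9), it follows that

$$R_e^*-R_{s-1}^*-\sum_{t=s}^ef_t(u_t)\le G+3S-F\le\tfrac32KH.$$

We also have $R_{s-1}^*-\sum_{t<s}f_t(u_t)\le\frac32KH$, because either $s=1$ or round $s-1$ was accepted at a scale of at most $H/2$. Adding the two inequalities shows that the second test is passed. □

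Taking $v=0$ in Lemma 4 shows that only finitely many attempts are rejected, so NPDA is well defined.

### Proof of Theorem 1

Write $\rho=\sqrt\tau$. We first turn the best assignment in hindsight into a reference sequence.

**Lemma 5.** *Some reference sequence satisfies $G\le8K\rho$, $V\le32K\rho^2\ln T$, and*

$$\sum_I|v(I)|\le10\rho\sqrt{K(K+n)}$$

*for every family of $n$ disjoint windows.*

*Proof.* Let $x$ attain $\tau$, and write $z_t=z_t(x_t)$. Set $\epsilon_k=1$ if $\mu_k\le\frac12$, and $\epsilon_k=-1$ otherwise.

Given $n$ disjoint windows, form $\lambda$ from the constant sequence $\mu$ by adding $\epsilon_k/2$ on each window, where $k$ is the resource of that window. Then $\lambda\in\Lambda^T$ and $p(\lambda)\le n/K$. Since $\mathrm{Reg}(x;\mu)\ge0$,

$$\sum_I\epsilon_kz(I)=2\big(\mathrm{Reg}(x;\lambda)-\mathrm{Reg}(x;\mu)\big)\le2\rho\sqrt{K(K+n)}. \tag{10}$$

Define $Q_{0k}=0$, $Q_{tk}=(Q_{t-1,k}+\epsilon_kz_{tk})^+$, and $\tilde v_{tk}=\epsilon_k(Q_{tk}-Q_{t-1,k})$.

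If $Q$ rises over a window, the rise is at most $\epsilon_kz(I')$. Here $I'$ is the part of the window after the last zero of $Q$, or the whole window if there is no zero. So (10) bounds the total rise over $n$ disjoint windows.

For falls, take ordered disjoint windows $(a_i,a_i']$ of one resource, and put $a_0'=0$. Since $Q\ge0=Q_0$,

$$\sum_i(Q_{a_i}-Q_{a_i'})\le\sum_i(Q_{a_i}-Q_{a_{i-1}'}).$$

The right side is at most the total rise over the same number of disjoint windows. Consequently,

$$\sum_I|\tilde v(I)|\le4\rho\sqrt{K(K+n)}. \tag{11}$$

If $\epsilon_k=1$, then $\tilde v_{tk}\ge z_{tk}$. If $\epsilon_k=-1$, then $\tilde v_{tk}\le z_{tk}$, and unrolling the recursion gives

$$\sum_t(z_{tk}-\tilde v_{tk})=\max_{0\le a\le T}\sum_{t\le a}z_{tk}.$$

Let $\lambda'$ be the indicator of these maximizing prefixes, over the resources with $\epsilon_k=-1$. Then $p(\lambda')\le1$, and

$$R^*-\sum_tf_t(\tilde v_t)\le\mathrm{Reg}(x;\lambda')\le\sqrt2K\rho.$$

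Obtain $v$ from $\tilde v$ by setting to zero the $K$ entries of largest absolute value. By (11), their absolute values sum to at most $6K\rho$. Each $f_t$ is 1-Lipschitz in $\ell_1$, so the bounds on $G$ and on window sums follow. For $n>K$, (11) bounds the $n$-th largest absolute entry by $4\rho\sqrt{2K/n}$. Hence $V\le32K\rho^2\sum_{n=K+1}^{KT}1/n\le32K\rho^2\ln T$. □

**Lemma 6.** *For this sequence and every epoch, $\sum_{t=s}^e\hat\lambda_t^\top v_t\le40(J+1)K\rho$.*

*Proof.* Split the price into layers. Put $y_t^j=q_t^{j-1}-q_t^j$ for $1\le j\le J$, and $y_t^{J+1}=q_t^J$. Then

$$\hat\lambda_t=\sum_{j=1}^{J+1}\beta_t^jy_t^j,\qquad\beta_t^j=1+\sum_{i=1}^{j-1}w_t^i\in[1,2].$$

For real $\xi$ and $y\in[0,h]$, we have

$$0\le\Pi_{[0,2h]}(\xi+y)-\Pi_{[0,h]}(\xi)\le\min\{h,\;y+(\xi-h)^+\}.$$

Let $j\le J$, and apply this with $h=h_j$, $\xi=q_{tk}^j+g_{tk}$ and $y=y^j_{tk}$. By induction, $y_t^j\in[0,h_j]^K$, and each increase of $y^j$ is at most the overflow of expert $j$. All loads are at most 3 before round $e$, so $U(y^j)\le3K/h_j$.

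By (6), the increases of $\beta^j$ total at most $3(j-1)$. Thus $\beta^jy^j$ takes values in $[0,a]^K$ with $a=2h_j\le1$, and

$$a\,U(\beta^jy^j)\le2h_j\big(6K/h_j+3(j-1)Kh_j\big)\le13K.$$

For $j=J+1$, take $a=2h_J\le1$. The trivial bound $U\le KTa$ gives $aU\le4K$.

By Lemmas 1 and 5, each of the $J+1$ layers contributes at most $10\rho\sqrt{K(Ka^2+aU)}\le40K\rho$. □

Lemma 5 with $n=K$ gives $S\le15K\rho$. Substituting into (8), a rejection at scale $H$ implies

$$H<53\rho+40(J+1)\rho+\frac{64\rho^2\ln T}{H}.$$

Suppose that $H\ge70(J+1)\rho$. Since $\ln T\le1.4J$, the last term is at most $2\rho$. Since $J\ge1$, the right side is then at most $68(J+1)\rho\le H$, a contradiction. Hence $H_T\le\max\{H_0,140(J+1)\rho\}$, and Lemma 2 proves Theorem 1. □

### Proof of Theorem 2

Take $v_t=z_t(\pi_t)-\mathbb Ez_t(\pi_t)$. These vectors are independent and centered, and $\mathbb EV=\Sigma$. Since $v_t\ge z_t(\pi_t)$, we have $f_t(v_t)\ge r_t(\pi_t)$, so $\mathbb EG\le\Gamma$. Doob's $L^2$ inequality gives $\mathbb ES\le2\sqrt{K\Sigma}$.

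Let $\tilde\lambda_t\in[0,\frac32]^K$ be the price in the first attempt of round $t$. It depends only on earlier users, so $Z_t=\sum_{t'\le t}\tilde\lambda_{t'}^\top v_{t'}$ is a martingale. By Doob's inequality, $Z^*=\max_t|Z_t|$ satisfies $\mathbb EZ^*\le3\sqrt{K\Sigma}$.

In an epoch $s,\dots,e$ we have $\hat\lambda_s=0$, and $\hat\lambda_t=\tilde\lambda_t$ for $s<t\le e$. The last term of (8) therefore equals $Z_e-Z_s\le2Z^*$. Solving (8) for $H$, and using $G+3S\ge0$, gives

$$KH_T\le KH_0+2\big(G+3S+2Z^*+\sqrt{2KV}\big).$$

The right side has expectation at most $KH_0+2\Gamma+27\sqrt{K\Sigma}$. Now apply Lemma 2. □

### Proof of Theorem 3

**The instance.** Every non-null item has reward $K$, and we specify it by its overspend $z$. Group the resources into $K/2$ pairs. The pairs are served in consecutive independent phases. In each phase, non-null items have zero overspend outside the current pair.

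For one phase, let $\theta_0=0,\theta_1,\dots,\theta_N$ be a symmetric random walk with steps $\pm1/(4\sqrt N)$, stopped on reaching $\pm1$. Define

$$m(\theta)=\tfrac14(1+\theta,\,1-\theta),\qquad\zeta(\theta)=(1-\theta,\,-1-\theta),$$

so that $m(\theta')^\top\zeta(\theta)=(\theta'-\theta)/2$.

For $0\le j\le\log_2N$, divide $[0,N]$ into $2^j$ equal blocks, which we call blocks of level $j$. For a block $[a,a']$, let $\sigma$ be the sign of $\theta_{a'}-\theta_a$, with $\sigma=1$ in case of a tie. For $n=0,\dots,N$, generate $\theta_n$ and present the following users, in this order.

1. For each block $[a,n]$, say of level $j$, present $\ell$ *closing* users. Their only non-null item has $z=2^{-j/2}\sigma\zeta(\theta_a)$.
2. For each block $[n,a']$, say of level $j$, present $\ell$ *opening* users. They have two non-null items, with $z=\pm2^{-j/2}\zeta(\theta_n)$.

This uses at most $2K\ell N$ users in total. Fill the remaining rounds with users whose non-null item has $z=0$. All consumptions $b+z$ lie in $[0,4]^K$.

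**The assignment in hindsight.** Let $x$ choose $-2^{-j/2}\sigma\zeta(\theta_a)$ for the opening users of each block, and the non-null item elsewhere. Opening and closing users cancel, so $x$ is feasible. Hence $R^*=KT$, the vector $\mu=0$ is dual optimal, and $\mathrm{Reg}(x;\lambda)=\sum_t\lambda_t^\top z_t(x_t)$.

Let $P^{(k)}$ be the variation of coordinate $k$ of $\lambda$ within the phase of $k$. The level-$j$ overspends of $x$ on resource $k$ sum to zero. Their partial sums are at most $2\ell2^{-j/2}$ in absolute value, and their positive parts total at most $2\ell2^{j/2}$. By summation by parts and $0\le\lambda_{tk}\le1$, they contribute at most $2\ell2^{-j/2}\min\{P^{(k)},2^j\}$. Summing two geometric series over $j$ gives

$$\mathrm{Reg}(x;\lambda)\le14\ell\sum_k\sqrt{P^{(k)}}\le14\ell\sqrt{K\textstyle\sum_kP^{(k)}}.$$

We have $\sum_kP^{(k)}\le Kp(\lambda)$. We also have $\sum_kP^{(k)}\le\sqrt2P_T$, because each phase involves only two coordinates. These inequalities give the bounds on $\tau$ and $\tau_2$.

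**The online learner.** Let $\lambda$ be the constant price that equals $m(\theta_N)$ on each pair, using the walk of that pair. Let $\mathcal F_t$ be generated by the learner's randomness and the walk values produced up to round $t$. User $t$ and the decision $\hat x_t$ are $\mathcal F_t$-measurable. With $\lambda^{(t)}=\mathbb E[\lambda\mid\mathcal F_t]$, we therefore have

$$\mathbb EL_t(\hat x_t,\lambda)=\mathbb EL_t(\hat x_t,\lambda^{(t)}).$$

On the current pair, $\lambda^{(t)}=m(\theta_n)$. At this price, the non-null items of opening and filler users have value $K$. A closing item has value $K-\frac122^{-j/2}|\theta_n-\theta_a|\ge K-1$. The null item has value $K/2\le K-1$. Each closing user thus costs at least $\frac122^{-j/2}|\theta_n-\theta_a|$, whatever the learner does.

Let $Y=\theta_{a'}-\theta_a$ for a block of level $j$. By Kolmogorov's inequality, the walk stops with probability at most $1/16$, so $\mathbb EY^2\ge\frac{15}{16}\cdot\frac{2^{-j}}{16}$. Stopping does not increase the fourth moment, so $\mathbb EY^4\le3(2^{-j}/16)^2$. Hölder's inequality gives

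$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{2^{-j/2}}8.$$

Summing over phases, levels and blocks,

$$\mathbb E\,\mathrm{Reg}(\hat x;\lambda)\ge\frac K2\sum_{j=0}^{\log_2N}2^j\ell\cdot\frac{2^{-j/2}}2\cdot\frac{2^{-j/2}}8\ge\frac{K\ell\log_2N}{32}.$$

For hard budgets, replace every decision from the first violation onward by the null item. This yields a feasible online assignment $x'$ with $R(\hat x)=\sum_tr_t(x_t')\le\sum_tL_t(x_t',\lambda)$. Applying the bound to $x'$ proves the last claim. □
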